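# The Price of Statistical Inference for Adaptive Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting works in high dimensions because its trees are chosen by looking at the labels, yet the central limit theorems (CLTs) behind Boulevard intervals assume that they are not. We determine how much adaptivity is compatible with inference. We study Boulevard boosting with trees drawn by a softmax of their gain at inverse temperature $\beta$. For $\beta=o(\sqrt n)$ we prove a normal approximation, with computable standard errors, whose constants do not depend on the dimension, the tree class or the data distribution. It needs no sample splitting and covers classification. We then prove a matching lower bound for all learners. For ensembles of stumps on $d\ge n^2$ features, squared error of order $\sqrt{\log d/n}$ is attainable. Among learners whose feature effects are approximately normal, or merely have standard errors that can be estimated within a factor of two, the minimax rate is $\log d/\sqrt n$. Our algorithm attains this rate.

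## 1 Introduction

Gradient boosting (Friedman, 2001) copes with many irrelevant features because it selects each tree using the labels. The same selection makes its sampling distribution hard to describe. Fang, Tan and Hooker (2025) frame the problem in terms of retraining: how far would the predictions move if the model were fit again on fresh data? Building on the Boulevard averaging of Zhou and Hooker (2022), they answer with CLTs, intervals and tests.

Their theory, and its extension to additive models (Fang et al., 2026), assumes that tree structures are independent of the training labels and are eventually drawn from a fixed distribution. They leave open the removal of these assumptions and the extension beyond squared loss. Growing trees on a separate sample does not settle the retraining question, because fresh data would also produce new trees. We therefore ask: *can a learner select among a huge number of trees and still have a normal sampling distribution with an estimable variance, and at what cost in accuracy?*

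We show that it can, and we find the cost. For ensembles of stumps on $d$ binary features, vanishing worst-case error is possible exactly under the following conditions.

| Requirement on the fitted feature effects | Sample size |
|---|---|
| None | $n\gg\log d$ |
| Approximately normal, or with estimable standard errors | $n\gg\log^2 d$ |
| Approximately normal and centered at the truth | $n\gg d$ |

The first row is classical, and the third is a form of the bias–variance trade-off. The second row is our main result, and a boosting algorithm achieves it.

**Other literature.** Dombry and Duchamps (2026) prove a functional CLT for infinitesimal boosting with top-down softmax trees. Their distribution, dimension, temperature and time horizon are fixed, whereas selecting among $d$ features requires $\beta\gg\log d$ in our setting. Ustimenko et al. (2023) connect randomized split scores to Gaussian processes.

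Our algorithm is an instance of entropic fictitious play (Chen et al., 2023), which Nitanda et al. (2023) interpret as boosting. Its limit is the entropy-penalized estimator studied by Koltchinskii (2009), and the stability of this penalty goes back to Bousquet and Elisseeff (2002). Our contribution is the distribution theory and its optimality. Smoothing a selection rule to obtain standard errors is due in spirit to Efron (2014), and the principle that a stable gradient implies normality to Chatterjee (2009).

On the negative side, Leeb and Pötscher (2006) show that the distributions of various shrinkage estimators cannot be estimated uniformly. Derumigny and Schmidt-Hieber (2023) bound the variance of estimators with small bias. Our main lower bound covers every learner and places no constraint on bias. Its mechanism, a noise scale that can change only by a bounded factor per step, resembles smooth sensitivity in privacy (Nissim et al., 2007).

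**Methodological contributions.**

1. *Adaptive trees.* Structures and leaf values are fit on the same data, for regression or classification.
2. *A variance that accounts for selection.* It has kernel ridge form, with an extra kernel term for the choice of trees.
3. *Distribution-free intervals.* Our reproduction intervals need no model for the regression function, the design or the leaf geometry.

**Theoretical contributions.** In place of assuming non-adaptivity, we prove that the probability of each tree concentrates multiplicatively around a value that may depend strongly on the signal (Lemma 1). This gives dimension-free CLTs (Theorems 2 and 3), which hold together with an oracle inequality (Theorem 4). Theorem 5 shows that the resulting rate is optimal and that the threshold $\beta=o(\sqrt n)$ is sharp.

## 2 Setup

We observe i.i.d. pairs $Z_i=(x_i,y_i)$, $i\le n$, from an arbitrary law $P$, with empirical measure $P_n$. We write $Qg=\int g\,dQ$ and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$.

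**Assumption 1 (Smooth loss).** The loss $\ell(y,u)$ is three times continuously differentiable in $u\in[-1,1]$. For some $M\ge1$, it satisfies $|\ell'|\le M$, $\ 1/M\le\ell''\le M$ and $|\ell'''|\le M$.

This covers squared loss with bounded labels and logistic loss. A different prediction range can be absorbed into $\ell$. Assumption 1 is in force throughout. Constants $C,c>0$ depend only on $M$, and $C_p$ also on $p$.

**Trees.** Fix a finite set of tree structures $T$, viewed as partitions into leaves, and a positive prior $\pi_0$ on them. Both may depend on $n$ and the dimension, but not on the data.

**Definition 1 (Signed trees).** A signed tree $h$ is a structure $T$ with a value $\pm1$ in each leaf. Let $\mathcal H$ be the set of signed trees, with prior $\pi_h=\pi_0(T)2^{-|T|}$. For $a\in\mathbb R^{\mathcal H}$, put $f_a=\sum_h a_hh$.

As $\mu$ ranges over probability vectors, $f_\mu$ ranges over all convex combinations of trees with leaf values in $[-1,1]$. We write
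$$\rho_\mu(x,y)=-\ell'(y,f_\mu(x)),\qquad \kappa_\mu(x,y)=\ell''(y,f_\mu(x))$$
for the residual and the curvature.

**Definition 2 (Contrasts).** A contrast is a nonrandom linear functional $\phi(\mu)=\sum_h\phi_h\mu_h$.

Taking $\phi_h=h(x)$ gives the prediction at $x$. Differences of predictions, and partial dependence under a fixed reference distribution, are also contrasts.

## 3 Algorithm

> **Algorithm 1 (Tempered Boulevard).** Given $\beta>0$, set $f^{(0)}=0$. For $b=1,\dots,B$:
>
> 1. Compute $z_i=-\ell'(y_i,f^{(b-1)}(x_i))$. For a leaf $A$, let $G_A=n^{-1}\sum_{i:x_i\in A}z_i$.
> 2. Draw a structure $T$ with probability proportional to $\pi_0(T)\prod_{A\in T}\cosh(\beta G_A)$.
> 3. Let $t^{(b)}$ take the value $\tanh(\beta G_A)$ on each leaf $A\in T$.
> 4. Set $f^{(b)}=\frac{b-1}{b}f^{(b-1)}+\frac1b t^{(b)}$.

Step 2 is a softmax of a gain that is quadratic in small leaf sums and linear in large ones. As $\beta\to0$, structures are drawn without regard to the labels. As $\beta\to\infty$, the algorithm takes the signed tree most correlated with the residuals.

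**Sampling a tree.** Suppose the prior grows trees of depth $D$ by choosing each split uniformly from $q$ candidates. The total weight of a node is the average, over splits, of the product of its children's weights. This recursion implements step 2 exactly in time $O(n(2q)^D)$. For stumps it is one pass over the candidate splits.

**The limit.** Theorem 1 shows that $f^{(B)}$ converges to $\hat f=f_{\hat\mu}$, where $\hat\mu$ is the unique minimizer over probability vectors of
$$J(\mu)=P_n\ell(y,f_\mu(x))+\beta^{-1}\mathrm{KL}(\mu\|\pi).\tag{1}$$
As in earlier work on Boulevard, we conduct inference for this limit. Put $\hat\rho_i=\rho_{\hat\mu}(Z_i)$, $\hat\kappa_i=\kappa_{\hat\mu}(Z_i)$ and
$$\eta=\beta/\sqrt n .$$

## 4 Statistical Inference with Adaptive Trees

Fix a contrast, and let $\hat\theta=\phi(\hat\mu)$.

**Estimating the variance.** Let $D_\kappa=\mathrm{diag}(\hat\kappa_i)$. With covariances taken over $h\sim\hat\mu$, set
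$$K_{ij}=\frac\beta n\,\mathrm{Cov}(h(x_i),h(x_j)),\qquad k_i=\beta\,\mathrm{Cov}(h(x_i),\phi_h),$$
$$\hat w=(I+KD_\kappa)^{-1}k,\qquad \hat v=\beta\,\mathrm{Var}(\phi_h)-n^{-1}k^\top D_\kappa\hat w.\tag{2}$$
Let $\hat s^2$ be the empirical variance, with divisor $n$, of the numbers $\hat\rho_i\hat w_i$. Then $\hat s/\sqrt n$ is the infinitesimal jackknife standard error. The quantity $\hat v$ has the form of a Gaussian process posterior variance, and it measures the scale of the nonlinear remainder.

Conditioning on the structure, with $t_T=\mathbb E[h\mid T]$, gives
$$\mathrm{Cov}(h(x),h(x'))=\mathbb E_T\big[(1-t_T(x)^2)\mathbf 1\{x,x'\text{ share a leaf}\}\big]+\mathrm{Cov}_T(t_T(x),t_T(x')).$$
The first term is a leaf co-occurrence kernel, as in the non-adaptive theory. The second accounts for the effect of the data on which trees are selected.

**Confidence and reproduction intervals.** Let $\hat\tau=\hat s+\sqrt{\eta\hat v}$, and let $z_*$ be the standard normal $(1-\alpha/2)$-quantile. We use
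$$\hat\theta\pm z_*\hat\tau/\sqrt n\qquad\text{and}\qquad\hat\theta\pm\sqrt2\,z_*\hat\tau/\sqrt n.\tag{3}$$
The first interval is for $\mathbb E\hat\theta$. The second is for the value obtained by repeating the whole fit, including tree selection, on an independent sample of size $n$.

**Variable importance tests.** Inverting the first interval tests whether the expected effect of a feature is zero. For a binary feature, this null holds whenever exchanging its two values leaves $P$ and $\pi$ unchanged.

## 5 Theoretical Guarantees

Unless stated otherwise, $1\le\beta\le\sqrt n$. Proofs are in the appendices.

**Finite-sample convergence.** The first result is a standard conditional gradient bound.

**Theorem 1 (Convergence).** For every dataset and every $x$, the expectation over the algorithm's draws satisfies
$$\mathbb E\big(f^{(B)}(x)-\hat f(x)\big)^2\le C\beta\log(eB)/B.$$

Thus $B\gg n\beta\log n$ rounds make the algorithmic error $o(n^{-1/2})$.

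**Central limit theorems.** Let $\bar\mu=\mathbb E\hat\mu$. The next lemma takes the place of structure–value isolation and non-adaptivity.

**Lemma 1 (Concentration of the tree distribution).** Let $\zeta_h=\max\{\hat\mu_h/\bar\mu_h,\ \bar\mu_h/\hat\mu_h\}-1$. Then $\|\zeta_h\|_p\le C_p\eta$ for every $h$ and $p\ge1$.

The signal can move the log-probability of a tree by an amount of order $\beta$, while sampling noise moves it by $O(\beta/\sqrt n)$. The difficulty is that the gains depend on the residuals, which depend on all the trees through a map with Lipschitz constant of order $\beta$. Convexity of (1) prevents this feedback from amplifying the noise.

Write $d_W$ for the 1-Wasserstein distance.

**Theorem 2 (Normal approximation for contrasts).** For every $P$ and $\phi$ there are a nonrandom $v\ge0$ and a nonrandom function $\psi$ with $P\psi=0$ such that the following holds. Put
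$$s^2=P\psi^2,\qquad \omega=\min\Big\{\sqrt v,\ \beta\sum_h\bar\mu_h|\phi_h|\Big\},\qquad X=\sqrt n(\hat\theta-\mathbb E\hat\theta).$$
Then
$$\Big\|X-n^{-1/2}\sum_i\psi(Z_i)\Big\|_2+d_W\big(X,\mathcal N(0,s^2)\big)+\|\hat s-s\|_2\le C\eta\,\omega,$$
and $\|\sqrt{\hat v}-\sqrt v\|_2\le C\eta\sqrt v$.

This gives a studentized CLT whenever $\eta\omega/s\to0$. For predictions we can avoid this nondegeneracy condition by averaging over test points. Let $s_x$ and $\hat s_x$ refer to the prediction at $x$.

**Theorem 3 (Normal approximation for predictions).** Suppose $\mathrm{Var}(\ell'(y,u)\mid x)\ge\sigma^2>0$ for all $u$ and $x$. Then
$$\int\Big\{d_W\big(\sqrt n(\hat f(x)-\mathbb E\hat f(x)),\mathcal N(0,s_x^2)\big)^2+\mathbb E(\hat s_x-s_x)^2\Big\}dP(x)\le C\eta^2\Big(1+\sigma^{-2}\!\int s_x^2\,dP(x)\Big).$$

For fixed $\sigma$, the relative error is therefore $O(\eta)$ as soon as the average prediction variance is at least of order $1/n$.

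**Corollary 1 (Coverage).** For every $P$ and $\phi$, both intervals in (3) have coverage at least $1-\alpha-C\eta^{1/4}$. If $s>0$ and $\hat s$ replaces $\hat\tau$, their coverage is within $C\sqrt{\eta\omega/s}$ of $1-\alpha$. Here $C$ may depend on $\alpha$.

**Accuracy.** Write $L(f)=P[\ell(y,f(x))-\ell(y,0)]$. Standard stability and symmetrization arguments give the following bound.

**Theorem 4 (Oracle inequality).** For every $\beta>0$,
$$\mathbb EL(\hat f)\le\min_\mu\Big\{L(f_\mu)+\frac{\mathrm{KL}(\mu\|\pi)}\beta\Big\}+C\min\Big\{\frac\beta n,\sqrt{\frac{\log(2|\mathcal H|)}n}\Big\}.$$

With a uniform prior and $\log|\mathcal H|\ll\beta\ll\sqrt n$, the booster competes with every convex combination of trees while Theorems 2 and 3 apply with $\eta\to0$. For fixed depth and polynomially many cut points per feature, this allows $\exp(o(\sqrt n))$ features.

**The price of inference.** The constraint $\beta\ll\sqrt n$ costs accuracy. We now show that every learner pays the same cost.

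Let $x$ be uniform on $\{\pm1\}^d$, and let $y\in\{\pm1\}$ have conditional mean
$$g_\theta(x)=\sum_{j=1}^d\theta_jx^{(j)},\qquad\sum_j|\theta_j|\le\tfrac12 .$$
A learner is any possibly randomized rule that returns a square-integrable function $\check f$. Its feature effects are $\check\theta_j=\int\check f(x)x^{(j)}dP(x)$. Its risk is
$$\mathcal R=\sup_\theta\mathbb E_\theta\int(\check f-g_\theta)^2dP.$$
Consider the following properties, each required for all $j$ and $\theta$.

- **(N$_\epsilon$)** The law of $\check\theta_j$ is within Kolmogorov distance $\epsilon$ of some $\mathcal N(m,\varsigma^2)$, where $m$ and $\varsigma\ge0$ may depend on $j$ and $\theta$.
- **(S$_\epsilon$)** Some statistic $\check\sigma_j$ lies between one half and twice the standard deviation of $\check\theta_j$ with probability at least $1-\epsilon$.
- **(T$_\epsilon$)** Property (N$_\epsilon$) holds with $|m-\theta_j|\le\varsigma$.

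**Theorem 5 (The price of inference).** There are absolute constants $\epsilon_0,c,C>0$ with the following properties.

(a) Let $e^{-n}\le\epsilon\le\epsilon_0$ and $d\ge10^6n$. Every learner satisfying (N$_\epsilon$) or (S$_\epsilon$) has
$$\mathcal R\ge c\min\Big\{1,\ \sqrt{\log(1/\epsilon)}\,\frac{\log(d/n)}{\sqrt n}\Big\}.$$

(b) Let $e^{-n}\le\epsilon\le\epsilon_0$. Every learner satisfying (T$_\epsilon$) has $\mathcal R\ge cd/n$.

(c) Use Algorithm 1 with loss $(y-u)^2/2$, a uniform prior on the $d$ stumps, and $C\log(4d)\le\beta\le\sqrt n$. Then $\hat f$ has $\mathcal R\le C\log(4d)/\beta$. It satisfies both (N$_\epsilon$) and (S$_\epsilon$) with $\epsilon=C\sqrt\eta$ and $\check\sigma_j=\hat s/\sqrt n$.

**Corollary 2 (Sharpness).** Fix $\epsilon\le\epsilon_0$. For large $n$ and $d\ge n^2$, the minimax risk under (N$_\epsilon$), under (S$_\epsilon$), or under both, is
$$\asymp_\epsilon\ \min\{1,\ \log d/\sqrt n\}.$$
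Moreover, let $d=\lceil\exp(n^{1/4})\rceil$ and $\beta\gg\log d$. Then the booster in (c) satisfies (N$_{\epsilon_n}$) for some $\epsilon_n\to0$ if and only if $\beta=o(\sqrt n)$.

**Understanding the result.** Theorem 4 with $\beta=n$ gives the classical aggregation rate $\sqrt{\log d/n}$ (Juditsky and Nemirovski, 2000). When $d\ge n^2$ and $\log d=o(n)$, any learner attaining this rate eventually violates both (N$_{\epsilon_0}$) and (S$_{\epsilon_0}$). No bootstrap, jackknife or other procedure can then estimate its standard errors uniformly, even within a factor of two.

The reason is as follows. An accurate learner must keep a typical irrelevant effect below order $d^{-1/2}$. If the effect is nearly normal, or its scale is estimable, that scale can grow only by a constant factor when the signal increases by $n^{-1/2}$. It therefore takes about $\log(d/n)$ such increments before the learner responds to a feature. The exponential weights in Algorithm 1 grow at this maximal speed, up to the factor $\eta$.

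Part (b) explains why we center at $\mathbb E\hat f$. In high dimensions, an accurate predictor cannot have all its effects normal around their true values.

## 6 Conclusions and Further Work

Label-dependent tree selection is compatible with normal inference up to a sharp threshold. For ensembles of stumps, requiring standard errors squares the sample complexity, and tempered Boulevard is optimal under this requirement.

The results have limits. Algorithm 1 samples whole trees, at a cost exponential in depth, and our proof does not cover top-down greedy growth. The loss must have bounded derivatives. Our intervals describe retraining variability and do not correct bias. The lower bound concerns feature effects, and it does not rule out conservative intervals. We have not studied finite-sample performance numerically. Reaching the same threshold with top-down trees is a natural next problem.

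## A Finite Sample Convergence

**Proof of Theorem 1.** Condition on the data. Put $F(f)=P_n\ell(y,f(x))$ and $\Omega(\mu)=\beta^{-1}\mathrm{KL}(\mu\|\pi)$.

At round $b$, let $\nu_b(h)\propto\pi_h\exp(\beta P_n[zh])$. Summing over signs shows that step 2 draws the structure of $h\sim\nu_b$, and step 3 returns the conditional mean of $h$. Hence $t^{(b)}$ has mean $f_{\nu_b}$ given the past. Direct calculation gives
$$\Omega(\nu_b)-P_n[zf_{\nu_b}]=\Omega(\hat\mu)-P_n[z\hat f]-\beta^{-1}\mathrm{KL}(\hat\mu\|\nu_b).$$
Smoothness and convexity of $\ell$ give, respectively,
$$bF(f^{(b)})\le bF(f^{(b-1)})-P_n[z(t^{(b)}-f^{(b-1)})]+2M/b,$$
$$F(f^{(b-1)})-P_n[z(\hat f-f^{(b-1)})]\le F(\hat f).$$
Combine the three displays, take expectations and sum over $b$:
$$B\,\mathbb EF(f^{(B)})+\sum_b\mathbb E\Omega(\nu_b)\le BJ(\hat\mu)-\beta^{-1}\sum_b\mathbb E\,\mathrm{KL}(\hat\mu\|\nu_b)+2M\log(eB).$$
By Jensen's inequality, the left side is at least $BJ(B^{-1}\sum_b\mathbb E\nu_b)\ge BJ(\hat\mu)$. Therefore
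$$\sum_b\mathbb E\,\mathrm{KL}(\hat\mu\|\nu_b)\le2M\beta\log(eB).$$
Now write
$$f^{(B)}-\hat f=B^{-1}\sum_b(t^{(b)}-f_{\nu_b})+B^{-1}\sum_b(f_{\nu_b}-\hat f).$$
At any $x$, the first term is a martingale average with second moment at most $1/B$. By Pinsker's inequality, the second has second moment at most $4M\beta\log(eB)/B$. ∎

## B The Influence of One Observation

### B.1 The Hessian

Let $\mathcal V=\{a\in\mathbb R^{\mathcal H}:\sum_ha_h=0\}$. For a measure $Q$ of mass at most one and a positive probability vector $\mu$, define an inner product on $\mathcal V$ by
$$H(a,b)=Q[\kappa_\mu f_af_b]+\beta^{-1}\sum_ha_hb_h/\mu_h .$$
For a linear functional $\phi$, let $H^{-1}\phi\in\mathcal V$ be its representer, so that $H(H^{-1}\phi,b)=\phi(b)$. Its dual norm is $\|\phi\|_{H^{-1}}=\|H^{-1}\phi\|_H$.

Put $e_x(a)=f_a(x)$. By symmetry of $H$, we have $\phi(H^{-1}e_x)=f_{H^{-1}\phi}(x)$. Since $\sum_h|a_h|\le(\sum_ha_h^2/\mu_h)^{1/2}$,
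$$\|f_a\|_\infty\le\sqrt\beta\,\|a\|_H,\qquad\|e_x\|_{H^{-1}}\le\sqrt\beta,\qquad Qf_a^2\le M\|a\|_H^2.\tag{4}$$

For $h\in\mathcal H$, define
$$\Lambda_h(b)=Q[\kappa_\mu(h-f_\mu)f_b],\qquad u_h=h-f_\mu-f_{H^{-1}\Lambda_h}.$$
Cauchy–Schwarz gives $\|\Lambda_h\|_{H^{-1}}\le2\sqrt M$. If $\mathbf 1_h$ is the unit vector at $h$, the definition of $H$ gives
$$b_h=\beta\mu_h\{H(\mathbf 1_h-\mu,b)-\Lambda_h(b)\}\qquad(b\in\mathcal V).\tag{5}$$
Taking $b=H^{-1}e_x$ and using (4), we get
$$(H^{-1}e_x)_h=\beta\mu_hu_h(x),\qquad Qu_h^2\le C,\qquad\|u_h\|_\infty\le C\sqrt\beta.\tag{6}$$

From now on, hats refer to $(Q,\mu)=(P_n,\hat\mu)$ and bars to $(P,\bar\mu)$. Barred objects are nonrandom, and $\bar f=\mathbb E\hat f$. For a contrast $\phi$, define
$$\hat a=\hat H^{-1}\phi,\quad\hat w=f_{\hat a},\quad\hat v=\phi(\hat a),\qquad\bar a=\bar H^{-1}\phi,\quad\bar w=f_{\bar a},\quad v=\phi(\bar a),$$
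and $\psi=\bar\rho\bar w-P[\bar\rho\bar w]$.

These definitions agree with (2). Indeed, the equation for $\hat a$ says that
$$\hat a_h=\beta\hat\mu_h\Big(p_h-\sum_{h'}\hat\mu_{h'}p_{h'}\Big),\qquad p_h=\phi_h-P_n[\hat\kappa\hat wh].$$
Multiplying by $h(x_i)$, or by $\phi_h$, and summing over $h$ gives (2).

### B.2 Deleting an observation

Let $\mu_{-i}$ minimize (1) with $P_n-\delta_{Z_i}/n$ in place of $P_n$. Let $f_{-i}$ and $H_{-i}$ be the corresponding fit and inner product. None of them depends on $Z_i$.

**Lemma 2.** The following hold for every dataset.

(a) $\|\hat f-f_{-i}\|_\infty\le M\beta/n$. This part holds for all $\beta>0$.

(b) $\|H_{-i}^{-1}e_x-\hat H^{-1}e_x\|_{\hat H}\le C\eta^2$ for every $x$.

(c) The vector $r_i=n(\hat\mu-\mu_{-i})-\hat\rho_i\hat H^{-1}e_{x_i}$ satisfies $\|r_i\|_{\hat H}\le C\eta^2$ and $|r_{i,h}|\le C\eta^2\beta\hat\mu_h$.

(d) $\sum_i(\log\hat\mu_h-\log\mu_{-i,h})^2\le C\eta^2$ for every $h$.

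*Proof.* For $t\in[0,1]$, let $Q_t=P_n-(1-t)\delta_{Z_i}/n$. Index the corresponding minimizer and its associated objects by $t$.

The entropy term makes $\mu_t$ unique and positive, so it solves
$$Q_t[\rho_tf_b]=\beta^{-1}\sum_hb_h\log(\mu_{t,h}/\pi_h)\qquad(b\in\mathcal V).$$
The Hessian $H_t$ is positive definite. By the implicit function theorem,
$$n\dot\mu_t=\rho_t(Z_i)H_t^{-1}e_{x_i}.\tag{7}$$
By (4), $\|\dot\mu_t\|_{H_t}\le M\sqrt\beta/n$ and $\|\dot f_t\|_\infty\le M\beta/n$. This proves (a). It also shows that $f_t,\rho_t,\kappa_t$ stay uniformly within $C\beta/n$ of $\hat f,\hat\rho,\hat\kappa$.

Substituting $b=\dot\mu_t$ in (5) gives
$$\frac d{dt}\log\mu_{t,h}=\frac\beta n\Big\{\rho_t(Z_i)(h-f_t)(x_i)-nQ_t[\kappa_t(h-f_t)\dot f_t]\Big\}.\tag{8}$$

*A first estimate.* Put $\delta=\beta^{3/2}/n$, so that $\beta/n\le\delta\le1$ and $\delta\sqrt\beta=\eta^2$. The second term in braces in (8) is at most $2\sqrt M\,n\|\dot\mu_t\|_{H_t}\le C\sqrt\beta$ in absolute value. Hence
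$$|\log(\mu_{t,h}/\hat\mu_h)|\le C\delta.\tag{9}$$
Also $|\log(\kappa_t/\hat\kappa)|\le C\delta$. By (4), the term $\hat\kappa_if_a(x_i)^2/n$ is at most $M\delta\|a\|_{H_t}^2$. It follows that
$$H_t\preceq(1+C\delta)\hat H,\qquad \hat H\preceq(1+C\delta)H_t.$$
Diagonalizing the two forms simultaneously, we obtain
$$\|H_t^{-1}e_x-\hat H^{-1}e_x\|_{\hat H}\le C\delta\|e_x\|_{\hat H^{-1}}\le C\eta^2 .$$
This proves (b). With (7), it gives
$$\|n\dot\mu_t-\hat\rho_i\hat H^{-1}e_{x_i}\|_{\hat H}\le C\eta^2.\tag{10}$$
Integrating in $t$ proves the first bound in (c).

*A second estimate.* In (8), replace $Q_t,f_t,\rho_t,\kappa_t$ by $P_n,\hat f,\hat\rho,\hat\kappa$. Since $n\|\dot f_t\|_\infty\le M\beta$, the braces change by $O(\beta^2/n)=O(\eta^2)$. By (10),
$$n\hat\Lambda_h(\dot\mu_t)=\hat\rho_if_{\hat H^{-1}\hat\Lambda_h}(x_i)+O(\eta^2).$$
Therefore
$$\frac d{dt}\log\mu_{t,h}=\frac\beta n\big\{\hat\rho_i\hat u_h(x_i)+O(\eta^2)\big\}.\tag{11}$$
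Integrate, square and sum over $i$. Since $P_n\hat u_h^2\le C$, this proves (d).

Finally, multiply (11) by $n\mu_{t,h}$. By (9) and $\|\hat u_h\|_\infty\le C\sqrt\beta$,
$$n\dot\mu_{t,h}=\beta\hat\mu_h\{\hat\rho_i\hat u_h(x_i)+O(\eta^2)\}.$$
Integrating and using (6) proves the second bound in (c). ∎

## C Concentration of the Tree Distribution

We use two inequalities from Boucheron et al. (2013, Theorems 3.1 and 6.6). Let $U$ be a bounded function of independent $Z_1,\dots,Z_n$, and let $U_{-i}$ be any function not depending on $Z_i$. With $\varphi(t)=e^t-t-1$ and any real $\lambda$,
$$\mathrm{Var}\,U\le\sum_i\mathbb E(U-U_{-i})^2,\tag{12}$$
$$\lambda\mathbb E[Ue^{\lambda U}]-\mathbb Ee^{\lambda U}\log\mathbb Ee^{\lambda U}\le\sum_i\mathbb E\big[e^{\lambda U}\varphi(-\lambda(U-U_{-i}))\big].\tag{13}$$

### C.1 Proof for Lemma 1

Take $U=\log\hat\mu_h$ and $U_{-i}=\log\mu_{-i,h}$. These are bounded, because the optimality condition gives $|\log(\mu_{t,h}/\pi_h)|\le2M\beta$.

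For $|\lambda|\le p/\eta$, Lemma 2(d) gives $|\lambda(U-U_{-i})|\le Cp$. So the right side of (13) is at most $C_p\lambda^2\eta^2\mathbb Ee^{\lambda U}$. Equivalently, the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda(U-\mathbb EU)}$ is at most $C_p\eta^2$. Integrating from zero,
$$0\le\log\mathbb Ee^{\lambda(U-\mathbb EU)}\le C_p\lambda^2\eta^2\qquad(|\lambda|\le p/\eta).$$
Taking $\lambda=1$ shows that $|\log\bar\mu_h-\mathbb EU|\le C\eta^2$. Taking $\lambda=\pm p/\eta$ then shows that
$$\mathbb E\exp\big(p|\log(\hat\mu_h/\bar\mu_h)|/\eta\big)\le C_p.$$
The lemma follows, because $e^t-1\le\eta e^{t/\eta}$ for $t\ge0$ and $\eta\le1$. ∎

### C.2 Comparing the Hessians

For a contrast $\phi$, put $q_h=\bar a_h^2/(\beta\bar\mu_h)$, so that $\sum_hq_h\le v$. For $a\in\mathcal V$, let $[a]=\min\{\|a\|_{\hat H},\|a\|_{\bar H}\}$.

**Lemma 3.** There is a random variable $\Xi\ge0$ with $\|\Xi\|_p\le C_p\eta$ for all $p$ such that the following hold simultaneously for all $a\in\mathcal V$ and all $\phi$.

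(a) $\|\hat f-\bar f\|_\infty\le\Xi$.

(b) $P_nf_a^2+Pf_a^2\le C(1+\Xi)[a]^2$.

(c) $\|\hat a-\bar a\|_{\hat H}^2\le2\Xi^2v+2\sum_h\zeta_h^2q_h$.

(d) $|\hat v-v|\le(\Xi+2\Xi^2)v+\sum_h(\zeta_h+2\zeta_h^2)q_h$.

*Proof.* Let $\nu=\hat\mu+\bar\mu$, so that $\nu_h\le(2+\zeta_h)\bar\mu_h$. Define
$$\Xi_1=\sum_h\bar\mu_h\zeta_h,\qquad\Xi_2^2=\beta^2\sum_{h,h'}\nu_h\nu_{h'}\big\{(P_n-P)[\bar\kappa hh']\big\}^2 .$$
Each centered average here has $L^p$ norm at most $C_p/\sqrt n$, by Hoeffding's inequality. Lemma 1 and the Minkowski and Hölder inequalities give $\|\Xi_1\|_p+\|\Xi_2\|_p\le C_p\eta$. The weights $\bar\mu_h$ sum to one, so $|\mathcal H|$ does not enter.

Set $\Xi=C(\Xi_1+\Xi_2)(1+\Xi_2)$ with $C$ large. Part (a) follows from $\sum_h|\hat\mu_h-\bar\mu_h|\le\Xi_1$.

Since $\sum_ha_h^2/\nu_h\le\beta[a]^2$, Cauchy–Schwarz over pairs $(h,h')$ gives
$$|(P_n-P)[\bar\kappa f_af_b]|\le\Xi_2[a][b].$$
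By (4), one of $P_nf_a^2$ and $Pf_a^2$ is at most $M[a]^2$. The last display transfers this bound to the other, proving (b). Since $|\hat\kappa-\bar\kappa|\le M\Xi_1$, the same bounds give
$$|P_n[\hat\kappa f_af_b]-P[\bar\kappa f_af_b]|\le\Xi[a][b].\tag{14}$$

Next, $\hat\mu_h(1/\bar\mu_h-1/\hat\mu_h)^2\le\zeta_h^2/\bar\mu_h$. Together with (14) and Cauchy–Schwarz, this yields
$$|\hat H(\hat a-\bar a,b)|=|(\bar H-\hat H)(\bar a,b)|\le\Big\{\Xi\sqrt v+\Big(\sum_h\zeta_h^2q_h\Big)^{1/2}\Big\}\|b\|_{\hat H}.$$
This proves (c).

Finally, expanding the square shows that
$$\hat v-v=\|\hat a-\bar a\|_{\hat H}^2+(\bar H-\hat H)(\bar a,\bar a).$$
The last term is at most $\Xi v+\sum_h\zeta_hq_h$ in absolute value, which proves (d). ∎

## D Central Limit Theorems

### D.1 Proof for Theorem 2

Define three seminorms of $\phi$:
$$E_1=\|(\hat\rho\hat w-\bar\rho\bar w)(Z_1)\|_2,\qquad E_2=\|\phi(r_1)\|_2,\qquad E_3=\|\bar w\|_\infty/\sqrt n .$$
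By exchangeability, $E_1^2=\mathbb EP_n(\hat\rho\hat w-\bar\rho\bar w)^2$.

*Step 1: each of the three errors in the theorem is at most $C(E_1+E_2+E_3)$.* Apply (12) to
$$U=\hat\theta-P_n[\bar\rho\bar w],\qquad U_{-i}=\phi(\mu_{-i})-n^{-1}\sum_{j\ne i}(\bar\rho\bar w)(Z_j).$$
By the definition of $r_i$,
$$n(U-U_{-i})=(\hat\rho\hat w-\bar\rho\bar w)(Z_i)+\phi(r_i).$$
The first error equals $(n\mathrm{Var}\,U)^{1/2}$, so it is at most $E_1+E_2$.

If $s>0$, the mean central limit theorem (Goldstein, 2010) states that
$$d_W\Big(n^{-1/2}\sum_i\psi(Z_i),\ \mathcal N(0,s^2)\Big)\le\frac{P|\psi|^3}{s^2\sqrt n}.$$
The right side is at most $\|\psi\|_\infty/\sqrt n\le2ME_3$. If $s=0$, the distance is zero. The triangle inequality now bounds the second error.

Let $s_n$ be the empirical standard deviation of the $\psi(Z_i)$. The triangle inequality for standard deviations gives $\|\hat s-s_n\|_2\le E_1$. If $s>0$, then
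$$|s_n-s|\le|P_n\psi|+|P_n\psi^2-s^2|/s,$$
so $\|s_n-s\|_2\le2\|\psi\|_\infty/\sqrt n$. If $s=0$, then $s_n=0$ almost surely. This bounds the third error.

*Step 2: each seminorm is at most $C\eta\sqrt v$.* Lemmas 1 and 3(d) give $\|\hat v-v\|_2\le C\eta v$. This implies the theorem's claim about $\sqrt{\hat v}$.

Lemma 2(c) gives $E_2\le C\eta^2(\mathbb E\hat v)^{1/2}$. By (4), $E_3\le\sqrt{\beta v/n}\le\eta\sqrt v$. For $E_1$, write
$$\hat\rho\hat w-\bar\rho\bar w=\hat\rho(\hat w-\bar w)+(\hat\rho-\bar\rho)\bar w.\tag{15}$$
By (4) and Lemma 3(a)–(c),
$$E_1^2\le C\,\mathbb E\|\hat a-\bar a\|_{\hat H}^2+Cv\,\mathbb E[\Xi^2(1+\Xi)]\le C\eta^2v .$$

*Step 3: each seminorm is at most $C\eta\beta\sum_h\bar\mu_h|\phi_h|$.* By the triangle inequality, it suffices to treat $\phi(a)=a_h$. By (6), in this case
$$\hat w=\beta\hat\mu_h\hat u_h,\qquad\bar w=\beta\bar\mu_h\bar u_h.$$
The bound on $E_2$ follows from Lemmas 1 and 2(c), and the bound on $E_3$ from (6). Also,
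$$|\hat\rho\hat w-\bar\rho\bar w|\le M\beta\bar\mu_h\{(\zeta_h+\Xi)|\hat u_h|+|\hat u_h-\bar u_h|\}.$$
Since $P_n\hat u_h^2\le C$, it remains to prove that $\mathbb EP_n(\hat u_h-\bar u_h)^2\le C\eta^2$. Decompose
$$\bar u_h-\hat u_h=(\hat f-\bar f)+f_{(\hat H^{-1}-\bar H^{-1})\bar\Lambda_h}+f_{\hat H^{-1}(\hat\Lambda_h-\bar\Lambda_h)}.$$
Lemma 3(a) handles the first term. For the second, apply (4) and Lemma 3(c) to the nonrandom contrast $\bar\Lambda_h$, for which $v\le4M$.

For the third, put $D_{h'}=(P_n-P)[\bar\kappa(h-\bar f)h']$. Then
$$(\hat\Lambda_h-\bar\Lambda_h)(b)=P_n\big[\{\hat\kappa(h-\hat f)-\bar\kappa(h-\bar f)\}f_b\big]+\sum_{h'}b_{h'}D_{h'},$$
and hence
$$\|\hat\Lambda_h-\bar\Lambda_h\|_{\hat H^{-1}}\le C\Xi+\Big(\beta\sum_{h'}\hat\mu_{h'}D_{h'}^2\Big)^{1/2}.$$
By Lemma 1 and Cauchy–Schwarz, $\mathbb E[\hat\mu_{h'}D_{h'}^2]\le C\bar\mu_{h'}/n$. So this dual norm has second moment at most $C(\eta^2+\beta/n)\le C\eta^2$. Applying (4) completes the proof. ∎

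### D.2 Proof for Theorem 3

Take $\phi=e_x$. By Step 1 above, it suffices to bound $\int(E_1^2+E_2^2+E_3^2)\,dP(x)$.

By (4), $v\le\beta$ and $E_3\le\eta$. By Lemmas 2(c) and 3(b), $\int E_2^2\,dP=\mathbb EPf_{r_1}^2\le C\eta^4$.

For $E_1$, define the symmetric kernel $\hat\Gamma(x,x')=e_x(\hat H^{-1}e_{x'})$, and likewise $\bar\Gamma$ and $\Gamma_{-1}$. Regard them as finite-rank operators on $L^2$ of the feature distribution. Their Hilbert–Schmidt norm $\|\cdot\|_F$ is the $L^2(P\otimes P)$ norm of the kernel.

*Comparing the kernels.* Apply Lemma 3(d) to all contrasts $\phi_h=P[gh]$ with $g\in L^2$. This gives the operator inequalities
$$\pm(\hat\Gamma-\bar\Gamma)\preceq Y:=\xi_0Y_0+\sum_h\xi_hY_h .$$
Here $Y_0=\bar\Gamma$, and $Y_h\succeq0$ is the nonrandom operator with quadratic form $q_h$, so $\sum_hY_h\preceq\bar\Gamma$. The coefficients are nonnegative and have $L^2$ norm at most $C\eta$.

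If $\pm N\preceq Y$, then $\|Y\|_F^2-\|N\|_F^2=\mathrm{tr}[(Y-N)(Y+N)]\ge0$. Also $\mathrm{tr}(Y_kY_l)\ge0$ for all indices $k,l$. Therefore
$$\mathbb E\|\hat\Gamma-\bar\Gamma\|_F^2\le\sum_{k,l}\mathbb E[\xi_k\xi_l]\,\mathrm{tr}(Y_kY_l)\le C\eta^2\Big\|\sum_kY_k\Big\|_F^2\le C\eta^2\|\bar\Gamma\|_F^2.\tag{16}$$

*Evaluating at a training point.* By Lemmas 2(b) and 3(b),
$$\sup_{x'}\int(\Gamma_{-1}-\hat\Gamma)(x,x')^2dP(x)\le C(1+\Xi)\eta^4.$$
Use this bound twice, together with the independence of $\Gamma_{-1}$ and $x_1$:
$$\mathbb E\int(\hat\Gamma-\bar\Gamma)(x,x_1)^2dP(x)\le2\mathbb E\|\Gamma_{-1}-\bar\Gamma\|_F^2+C\eta^4\le4\mathbb E\|\hat\Gamma-\bar\Gamma\|_F^2+C\eta^4 .$$
With (16), this controls the first term of (15).

For the second term, Lemma 2(a) gives
$$|(\hat\rho-\bar\rho)(Z_1)|\le M\|f_{-1}-\bar f\|_\infty+M^2\beta/n.$$
The right side is independent of $Z_1$ and has second moment at most $C\eta^2$. Altogether,
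$$\int E_1^2\,dP\le C\eta^2\|\bar\Gamma\|_F^2+C\eta^4.$$
Finally, conditioning on the features gives $s_x^2\ge\sigma^2\int\bar\Gamma(x,x')^2dP(x')$. Thus $\|\bar\Gamma\|_F^2\le\sigma^{-2}\int s_x^2\,dP$. ∎

## E Coverage and Risk Bounds

### E.1 Proof for Corollary 1

If $v=0$, then $\phi$ vanishes on $\mathcal V$, so $\hat\theta$ is constant and coverage is one. Otherwise put $\tau=s+\sqrt{\eta v}$.

Let $X'$ be $\sqrt n(\hat\theta-\mathbb E\hat\theta)$ for the first interval. For the second, let it be $\sqrt{n/2}(\hat\theta-\hat\theta')$, with $\hat\theta'$ an independent copy. By Theorem 2, the data can be coupled with a standard normal $N$ so that
$$\mathbb E|X'-sN|+\mathbb E|\hat\tau-\tau|\le\xi^2\tau,\qquad\xi^2=C\sqrt\eta .$$
By Markov's inequality, both errors are at most $\xi\tau$ outside an event of probability $\xi$. Since $s\le\tau$, coverage is at least
$$\mathbb P\big(|N|\le z_*(1-\xi)-\xi\big)-\xi\ge1-\alpha-C\xi.$$
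For the second claim, repeat the argument with $\tau=s$, $\hat\tau=\hat s$ and $\xi^2=C\eta\omega/s$. In this case coverage is also at most $\mathbb P(|N|\le z_*(1+\xi)+\xi)+\xi$. ∎

### E.2 Proof for Theorem 4

Subtract $\ell(y,0)$ from the loss. By optimality of $\hat\mu$, for every $\mu$,
$$\mathbb EP_n\ell(y,\hat f)\le L(f_\mu)+\mathrm{KL}(\mu\|\pi)/\beta.$$
It remains to bound the gap $\mathbb E[L(\hat f)-\ell(y_1,\hat f(x_1))]$. With $f_{-1}$ in place of $\hat f$ this gap is zero, so Lemma 2(a) bounds it by $2M^2\beta/n$.

The gap is also at most $\mathbb E\sup_\mu(P-P_n)\ell(y,f_\mu)$. By symmetrization and contraction, this is at most $CM\,\mathbb E\max_h|n^{-1}\sum_i\varepsilon_ih(x_i)|$, with independent random signs $\varepsilon_i$. The sub-Gaussian maximal inequality bounds that by $C\sqrt{\log(2|\mathcal H|)/n}$. ∎

## F Proof for Theorem 5

### F.1 The scale of an estimate grows slowly

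Assume $\mathcal R<\infty$, and include the learner's random seed among the observations. Put
$$\gamma=\sqrt{\log(1/\epsilon)},\qquad\Delta=\frac{\gamma}{2\sqrt n}\le\frac12.$$
By choosing $\epsilon_0$ small, we may take $\gamma$ larger than any given absolute constant.

Under (N$_\epsilon$), let $m$ and $\varsigma$ be the parameters of the approximating normal law. Under (S$_\epsilon$), let them be the mean and standard deviation of $\check\theta_j$. In either case define
$$R_j(\theta)=|m|+\gamma\varsigma .$$

**Lemma 4.** Under either property:

(a) $\mathbb P_\theta(|\check\theta_j|\le R_j(\theta))\ge1/2$.

(b) $R_j(\theta)^2\le10\gamma^2\,\mathbb E_\theta\check\theta_j^2$.

(c) If two admissible parameters $\theta,\theta'$ differ only in coordinate $j$, and by at most $\Delta$, then $R_j(\theta')\le7R_j(\theta)$.

*Proof.* For one observation, the $\chi^2$ divergence of $\theta'$ from $\theta$ is
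$$\int\frac{(g_{\theta'}-g_\theta)^2}{1-g_\theta^2}\,dP\le\frac43\Delta^2.$$
By tensorization and Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P_{\theta'}(\mathcal E)\le e^{\gamma^2/6}\,\mathbb P_\theta(\mathcal E)^{1/2}.\tag{17}$$

*Under (N$_\epsilon$).* Part (a) is immediate. The event $|\check\theta_j|\ge|m|+\varsigma$ has probability at least $\mathbb P(N\ge1)-\epsilon\ge1/10$, which gives (b).

For (c), let $I=[m-2\gamma\varsigma,\ m+2\gamma\varsigma]$. Then $\mathbb P_\theta(\check\theta_j\notin I)\le4\epsilon$. By (17), $\mathbb P_{\theta'}(\check\theta_j\notin I)\le2e^{-\gamma^2/3}$. So the approximating law $\mathcal N(m',\varsigma'^2)$ at $\theta'$ gives the complement of $I$ mass at most $4e^{-\gamma^2/3}$.

For large $\gamma$, this mass is less than $\mathbb P(N\ge\gamma/2)$. Hence $I$ contains both points $m'\pm\gamma\varsigma'/2$. Thus $|m'|+\gamma\varsigma'/2\le|m|+2\gamma\varsigma$, and $R_j(\theta')\le4R_j(\theta)$.

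*Under (S$_\epsilon$).* Part (a) is Chebyshev's inequality. Part (b) follows from $\mathbb E\check\theta_j^2=m^2+\varsigma^2$.

For (c), let $\theta''$ lie on the segment from $\theta$ to $\theta'$, with standard deviation $\varsigma''$. By (17), $\mathbb P_{\theta''}(\check\sigma_j>2\varsigma)\le e^{-\gamma^2/3}$. Also $\mathbb P_{\theta''}(\check\sigma_j<\varsigma''/2)\le\epsilon$. These probabilities sum to less than one, so $\varsigma''\le4\varsigma$.

Along the segment, the Fisher information is at most $4n/3$. The likelihood is a polynomial in $\theta_j$, bounded above and away from zero, so the Cramér–Rao inequality applies. It bounds the derivative of the mean by $4\varsigma\sqrt{4n/3}$ in absolute value. Hence $|m'-m|\le3\gamma\varsigma$, and
$$R_j(\theta')\le|m|+7\gamma\varsigma\le7R_j(\theta).\qquad∎$$

### F.2 The lower bounds

*Part (a).* We may assume $\mathcal R\le1$. Put
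$$l=\lfloor\log(d/n)/8\rfloor\ge1,\qquad a=\min\{l\Delta,\ 1/2\}\ge\Delta,\qquad k=\lfloor1/(2a)\rfloor .$$
Then $7^l\le(d/n)^{1/4}$ and $1/(4a)\le k\le d/2$. For a set $S$ of at most $k$ features, let $\theta_S$ equal $a$ on $S$ and zero elsewhere. This parameter is admissible.

Draw a uniform $k$-set $S$ and a uniform $j\in S$, and put $S'=S\setminus\{j\}$. Given $S'$, the index $j$ is uniform over at least $d/2$ values. Bessel's inequality gives
$$\sum_{j\notin S'}\mathbb E_{\theta_{S'}}\check\theta_j^2\le\mathcal R\le1.$$
By Lemma 4(b) and Markov's inequality, $R_j(\theta_{S'})\le7\gamma/\sqrt d$ for at least half of the pairs $(S,j)$.

For such a pair, raise coordinate $j$ from $0$ to $a$ in $l$ equal steps. Lemma 4(c) and $d\ge10^6n$ give
$$R_j(\theta_S)\le7^l\cdot7\gamma/\sqrt d\le14\Delta(n/d)^{1/4}\le a/2 .$$
By Lemma 4(a), $\mathbb E_{\theta_S}(\check\theta_j-a)^2\ge a^2/8$. Summing over $j\in S$ and averaging over $S$,
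$$\mathcal R\ge ka^2/16\ge a/64.$$
Since $l\ge\log(d/n)/16$, this proves (a).

*Part (b).* Let $\theta$ equal $\Delta$ in coordinate $j$ and zero elsewhere. By (T$_\epsilon$) and Lemma 4(c),
$$\Delta\le|m|+\varsigma\le R_j(\theta)\le7R_j(0).$$
Lemma 4(b) then gives $\mathbb E_0\check\theta_j^2\ge1/(1960n)$. Summing over $j$ proves (b). ∎

### F.3 The upper bound

Here $|\mathcal H|=4d$, the prior $\pi$ is uniform, and $g_\theta$ lies in the convex hull of $\mathcal H$. Theorem 4 and $\beta/n\le1/\beta$ give $\mathcal R\le C_1\log(4d)/\beta$ for an absolute constant $C_1$. Taking $C\ge16C_1$ in the hypothesis ensures $\mathcal R\le1/16$.

Fix $j$ and $\theta$. The feature effect is the contrast $\phi_h=P[hx^{(j)}]\in\{0,\pm1\}$. We show that $\omega\le Cs$.

Put $\bar\theta=\phi(\bar\mu)$ and $m=\sum_h\bar\mu_h|\phi_h|>0$. Then $|\bar\theta|\le m$ and $|\bar\theta|\le1/2+\sqrt{\mathcal R}\le3/4$. So $V=m-\bar\theta^2$ lies in $[m/4,m]$.

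The vector $b_h=\bar\mu_h(\phi_h-\bar\theta)$ belongs to $\mathcal V$ and satisfies
$$\phi(b)=\sum_hb_h^2/\bar\mu_h=V,\qquad\|f_b\|_\infty\le2m.$$
Since $\bar\kappa=1$,
$$v\ge\frac{\phi(b)^2}{\bar H(b,b)}\ge\frac{V^2}{4m^2+V/\beta}\ge\frac{\min\{1,\beta m\}}{80}.$$
On the other hand,
$$v=P[\bar wx^{(j)}]\le(P\bar w^2)^{1/2}\le\sqrt v,$$
so $v\le1$. Since $\mathrm{Var}(y\mid x)\ge3/4$, we also have $s^2\ge\frac34P\bar w^2\ge\frac34v^2$. Therefore
$$\omega\le\min\{1,\beta m\}\le80v\le Cs .$$

Theorem 2 now gives
$$d_W(X/s,\mathcal N(0,1))\le C\eta,\qquad\big|\|X\|_2-s\big|\le C\eta s,\qquad\|\hat s-s\|_2\le C\eta s.$$
The Kolmogorov distance to the standard normal is at most $2\sqrt{d_W}$, which proves (N$_\epsilon$). The other two bounds and Chebyshev's inequality prove (S$_\epsilon$). ∎

### F.4 Proof for Corollary 2 and the table

The lower bound on the minimax risk is Theorem 5(a). For the upper bound, take $\beta=c\epsilon^2\sqrt n$. If $\beta\ge C\log(4d)$, apply Theorem 5(c). Otherwise $\log d/\sqrt n$ is bounded below in terms of $\epsilon$, and the zero predictor satisfies both properties with risk at most $1/4$.

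Now let $d=\lceil\exp(n^{1/4})\rceil$. If $\beta=o(\sqrt n)$, Theorem 5(c) gives (N$_{\epsilon_n}$) with $\epsilon_n\to0$. If instead $\beta\ge c\sqrt n$ along a subsequence, Theorem 4 gives $\mathcal R=O(n^{-1/4})$ there. But (N$_{\epsilon_n}$) with $\epsilon_n\to0$ would force $n^{1/4}\mathcal R\to\infty$, by Theorem 5(a) applied with $\max\{\epsilon_n,e^{-n}\}$.

In the table, the second row follows from Theorem 5(a), and from Theorem 5(c) with $\log(4d)\ll\beta\ll\sqrt n$. The third row follows from Theorem 5(b), and from the Berry–Esseen theorem for $\check\theta_j=P_n[yx^{(j)}]$, whose risk is at most $d/n$. The first row follows from Theorem 4 with $\beta=n$, and from Fano's inequality over the $d$ functions $x^{(j)}/2$. ∎
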